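\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}
\title{Reconstruction in the Stochastic Block Model with Quantum Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the sparse labeled stochastic block model, two communities can be partially
reconstructed exactly when a signal-to-noise ratio exceeds one. This limit takes
the labels as given. We determine the limit when each edge carries the physical
system from which a label would be read, in a quantum state $\mu$ within
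communities and $\nu$ across them. Let the edge probabilities be $a/n$ and $b/n$,
and put $M=(a\mu+b\nu)/2$ and $D=(a\mu-b\nu)/2$. We prove that correlated
reconstruction is possible if and only if
$\tau=\tr(DM^{-1/2}DM^{-1/2})>1$. For commuting states this is the classical
threshold. We also find the exact threshold $\tau_{\sep}=1$ for separable
measurements, which include all adaptive ways of reading the labels one at a time.
Whenever $\mu$ and $\nu$ do not commute we have $\tau>\tau_{\sep}$, and the ratio
can be arbitrarily large. The same two thresholds govern hypothesis testing. For
pure labels on an Erd\H{o}s--R\'enyi graph, we give a linear-time algorithm for
every $\tau>1$ and prove that the transition is of infinite order: the optimal
squared overlap is $\exp(-(c+o(1))/\sqrt{\tau-1})$ with an explicit constant $c$.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
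The labeled stochastic block model \cite{HLM} describes a network with two hidden
communities in which every edge has a label. The law of the label depends on
whether the endpoints lie in the same community. Lelarge, Massouli\'e and Xu
\cite{LMX} asked how such labels should be used and how much they are worth. They
replaced each label by a scalar weight, optimized the weight, and showed that
reconstruction is impossible when the resulting signal-to-noise ratio is below
one. This Kesten--Stigum threshold is now known to be attained \cite{SM}.

A label is the outcome of a measurement, so this threshold applies only after the
measurement has been chosen. Suppose that each interaction is recorded by a probe,
for instance a photon whose polarization depends on the relative orientation of
the two endpoints. The observer could read every probe in the best basis and run
the best classical algorithm. The observer could also choose the bases adaptively,
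or measure many probes together. The probes are independent given the communities,
and each depends on a single bit, so it is not clear that either option should
move a phase transition. We show that adaptivity never moves it, that joint
measurement moves it unless the probes are classical, and we compute by how much.

\subsection{Single-Copy Regime}
As in \cite{LMX}, the average degree is bounded, and the goal is a partition
positively correlated with the true one. Each edge carries one copy of its label.
Belief propagation and spectral methods use every label many times, whereas a
quantum label cannot be copied and is disturbed by use. In particular, the
observables that best compare different pairs of vertices need not commute, and a
single measurement has to serve all pairs.

\subsection{Main Results}
The parameters $\tau\ge\tau_{\sep}$ are defined in \eqref{eq:tau}. They are equal
if and only if the two label states commute. For arbitrary finite-dimensional
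label states and arbitrary $a,b>0$ we prove the following.

(1) Positively correlated reconstruction is possible if and only if $\tau>1$.

(2) It is possible with a separable measurement if and only if $\tau_{\sep}>1$.

(3) The model can be consistently distinguished from a labeled
Erd\H{o}s--R\'enyi graph if $\tau>1$ and cannot be if $\tau<1$. For separable
tests the same holds with $\tau_{\sep}$.

For example, let $a=b=d$ and let the labels be qubits with Bloch vectors
$(\pm\theta,0,z)$. Then
\[
\tau_{\sep}=d\theta^2,\qquad \tau=\frac{d\theta^2}{\sqrt{1-z^2}} .
\]
The component $z$ is common to both states and has no effect on how well a single
label can be decoded. It nevertheless multiplies the signal-to-noise ratio of the
network by an unbounded factor. For pure labels, $\theta^2+z^2=1$, the critical
degree falls from $1/\theta^2$ to $1/\theta$. In this pure case we prove two more
results.

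(4) For every $\tau>1$, a linear-time algorithm identifies, without error, the
relative types of a positive fraction of the vertices.

(5) The optimal overlap vanishes faster than every power of $\tau-1$ as
$\tau\downarrow1$, and we find the constant in the exponent. For classical labels
it vanishes at most polynomially fast.

The general positive result in (1) is information-theoretic. It gives a positive
expected overlap, by a measurement that we do not know how to implement
efficiently. An efficient algorithm that reaches $\tau=1$ with probability tending
to one is obtained here only in the setting of (4).

\subsection{Related Work}
The threshold for the unlabeled model was established in \cite{MNS15,MNS18,Mas}.
For classical labels it was conjectured in \cite{HLM}. The converse and the
testing threshold were proved in \cite{LMX}, and Stephan and Massouli\'e \cite{SM}
proved achievability by a spectral algorithm. We use two ideas from the classical
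literature: second moments of sums over self-avoiding paths \cite{Mas,MNS18,HS},
and the passage from a $\chi^2$ bound to non-reconstruction \cite{BMNN}. Quantum
algorithms for community detection from classical data are studied in \cite{SZ}.
They affect running time but cannot change an information-theoretic threshold.

That joint measurements can help on product states goes back to Peres and Wootters
\cite{PeW}. Miao \cite{Miao} recently proved such an advantage for a zero-error
filtering task on graphs. The parameter $\tau_{\sep}$ is a quantum Fisher
information, and inequality \eqref{eq:BC} below is due to Braunstein and Caves
\cite{BC}. The parameter $\tau$ is one member of the family of quantum $\chi^2$
divergences \cite{TKRWV}, and has been used for lower bounds in state
certification \cite{Chen}. The pretty good measurement and its general
near-optimality are standard \cite{HW,BK}.

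For pure labels our problem is a partial-recovery version of the quantum decoding
problem \cite{CT}. Thresholds for decoding sparse codes in that setting are studied
in \cite{Aug}. By channel duality \cite{Renes}, the pure case corresponds to cycle
codes on a binary symmetric channel, and the value $d\theta=1$ is the analogue of
the bound of Decreusefond and Z\'emor \cite{DZ} for regular graphs. The measurement
in our algorithm is an unambiguous parity measurement of the kind studied by Buzet
and Chailloux \cite{BuC}. An infinite-order transition caused by confining a random
walk also occurs in the planted matching problem \cite{SSZ,DWXY}, which suggested
result (5). To our knowledge the block model with quantum labels has not been
studied before.

\subsection{Outline}
Section~\ref{sec:model} defines the model. Section~\ref{sec:main} states the
theorems, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:concl} lists
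what remains open. An elementary estimate is proved in the Appendix.

\section{Model and Notation}\label{sec:model}
A \emph{state} is a positive semidefinite matrix of trace one. A
\emph{measurement} is a finite family of positive semidefinite matrices $E_y$,
called effects, with $\sum_yE_y=I$. On a state $\chi$ it returns $y$ with
probability $\tr(E_y\chi)$. Independent systems are described by the tensor product
of their states. No other quantum theory is needed.

Fix $a,b>0$ and two states $\mu,\nu$ on a finite-dimensional space $\mathcal L$.
Draw $\sigma\in\{\pm1\}^n$ uniformly, and write $s_e=\sigma_u\sigma_v$ for a pair
$e=\{u,v\}$. Given $\sigma$, the pairs are independent. If $s_e=1$, then with
probability $a/n$ the pair is an edge and carries a label in state $\mu$. If
$s_e=-1$, then with probability $b/n$ it is an edge and carries a label in state
$\nu$. The observer receives the graph $G$ and the labels, and knows $a,b,\mu,\nu$.
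Diagonal $\mu,\nu$ give the model of \cite{LMX}.

Put
\[
M=\frac{a\mu+b\nu}2,\qquad D=\frac{a\mu-b\nu}2,\qquad d=\tr M=\frac{a+b}2 .
\]
We restrict $\mathcal L$ to the range of $M$ and work in a basis in which
$M=\operatorname{diag}(m_i)$, with all $m_i>0$. We assume $D\ne0$. Define
\begin{equation}\label{eq:tau}
\tau=\tr\big(DM^{-1/2}DM^{-1/2}\big)=\sum_{i,j}\frac{|D_{ij}|^2}{\sqrt{m_im_j}},
\qquad
\tau_{\sep}=\sum_{i,j}\frac{2|D_{ij}|^2}{m_i+m_j}.
\end{equation}
By the inequality of arithmetic and geometric means, $\tau\ge\tau_{\sep}$. Equality
holds if and only if $D_{ij}=0$ whenever $m_i\neq m_j$, that is, if and only if
$\mu\nu=\nu\mu$. In that case both equal the parameter $\tau$ of \cite{LMX}.

We call $\log(m_i/m_j)$ the \emph{frequency} of the entry $(i,j)$, and set
\[
q(\omega)=\frac1\tau\sum_{i,j:\ \log(m_i/m_j)=\omega}\frac{|D_{ij}|^2}{\sqrt{m_im_j}} .
\]
This is a symmetric probability distribution with finite support. Let
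$\omega_{\max}$ be the largest point of its support. It is zero exactly when the
labels commute.

To treat the graph and the labels together, give every pair a register
$\mathbb C\oplus\mathcal L$, whose first summand means ``no edge''. Its state is
$\rho+s_e\Delta$, where
\[
\rho=\Big(1-\frac dn\Big)\oplus\frac Mn,\qquad
\Delta=\Big(-\frac{\tr D}n\Big)\oplus\frac Dn .
\]
We take $n>\max(a,b)$, so that $\rho$ is invertible. Write
\[
\rho_\sigma=\bigotimes_e(\rho+s_e\Delta),\qquad
\bar\rho=\E\rho_\sigma,\qquad \rho_0=\bigotimes_e\rho .
\]
The state $\rho_0$ describes an Erd\H{o}s--R\'enyi graph with edge probability
$d/n$ and labels in state $M/d$. Let $\kappa$, $\kappa_{\sep}$ and $q_n$ be defined
from $(\rho,\Delta)$ as $\tau$, $\tau_{\sep}$ and $q$ are from $(M,D)$. Then
\begin{equation}\label{eq:kappa}
\kappa=\frac\tau n+\frac{(\tr D)^2}{n(n-d)},\qquad
\kappa_{\sep}=\frac{\tau_{\sep}}n+\frac{(\tr D)^2}{n(n-d)},\qquad q_n\to q .
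\end{equation}
The distribution $q_n$ is symmetric. It has the same support as $q$, because
$q(0)=0$ forces $\tr D=0$.

\begin{definition}
A measurement of the pair registers is \emph{separable} if each effect is a sum of
operators $\bigotimes_eE_e$ with all $E_e\succeq0$.
\end{definition}

This class contains every finite protocol that reads $G$ and then measures one
label at a time. The protocol may choose each measurement in the light of all
earlier outcomes, and it may return to a label that it has already disturbed.

\begin{definition}
For $\hat\sigma\in\{\pm1\}^n$ let $R=\frac1n\sum_u\sigma_u\hat\sigma_u$. The output
$\hat\sigma$ of a sequence of measurements is \emph{positively correlated} with
$\sigma$ if $\liminf_n\E R^2>0$.
\end{definition}

The overlap $Q$ of \cite{LMX} is $|R|/2$, so this is the usual requirement
$\liminf_n\E Q>0$, as in \cite{PW}.

The \emph{pure model} is the case $a=b=d$ in which $\mu$ and $\nu$ are the
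projections onto $\sqrt{1-p}\,\ket0\pm\sqrt p\,\ket1$, for some $0<p<1/2$. Any two
distinct non-orthogonal pure states have this form. With $\theta=2\sqrt{p(1-p)}$ we
have $\tau=d\theta$ and $\tau_{\sep}=d\theta^2$. The distribution $q$ is uniform on
$\pm\omega_0$, where $\omega_0=\log\frac{1-p}p$.

\paragraph{Notation}
We write $A^*$ for the adjoint and $\|A\|_1$ for the trace norm. Operators on some
registers are extended by the identity on the others. An event holds a.a.s.\ if its
probability tends to one as $n\to\infty$. A Galton--Watson tree has Poisson
offspring with mean $d$ unless stated otherwise. Constants do not depend on $n$.

\section{Main Theorems}\label{sec:main}

\subsection{Pretty Good Measurement}
The pretty good measurement has effects
\[
E_x=2^{-n}\,\bar\rho^{-1/2}\rho_x\,\bar\rho^{-1/2},\qquad x\in\{\pm1\}^n .
\]
Inverses are taken on the range of $\bar\rho$, and the measurement is completed
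arbitrarily on its kernel. For classical labels it outputs a sample from the
posterior distribution.

\begin{theorem}\label{thm:pgm}
If $\tau>1$, the output of the pretty good measurement is positively correlated
with $\sigma$. More precisely, let $L>\omega_{\max}$ and
$\lambda=\sum_\omega q(\omega)\cos(\pi\omega/2L)$. If $\tau\lambda>1$, which holds
for all large $L$, then
\[
\liminf_{n\to\infty}\E R^2\ \ge\ e^{-L}\Big(1-\frac1{\tau\lambda}\Big)^2 .
\]
\end{theorem}

It is instructive to see why the method of weights in \cite{LMX} does not give
this. A Hermitian weight $w$ used on every edge has signal-to-noise ratio
$(\tr Dw)^2/\tr(Mw^2)$, whose maximum over $w$ is only $\tau_{\sep}$. We instead
split the weight $M^{-1/2}DM^{-1/2}$ into components of fixed frequency. A
component of frequency $\omega$ costs an extra factor $e^{\omega/2}$ in the second
moment, and along a path these factors multiply. We correlate the frequencies along
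the path so that their partial sums stay in $(-L,L)$. The extra cost is then
bounded however long the path is, and the confinement loses only a factor $\lambda$
per edge.

\subsection{A Linear-Time Algorithm for Pure Labels}

\begin{theorem}\label{thm:alg}
In the pure model with $\tau>1$, there are $\delta>0$ and an algorithm that a.a.s.\
outputs a set of at least $\delta n$ vertices together with their types, all
correct up to one global sign. The algorithm a.a.s.\ takes $O(n)$ classical steps.
It makes $O(n)$ measurements, each taken from a fixed finite list and acting on a
bounded number of labels.
\end{theorem}

Giving the other vertices independent random types yields $|R|\ge\delta/2$ a.a.s.

\subsection{Converse Result}

\begin{theorem}\label{thm:conv}
Suppose $\tau\le1$. For every measurement, with outcome $Y$, and all $u\ne v$,
\begin{equation}\label{eq:conv}
\E\big|\E[\sigma_u\sigma_v\mid Y]\big|=O(n^{-1/8}),
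\end{equation}
uniformly in the measurement. Hence $\E R^2\to0$ for every estimator.
\end{theorem}

\subsection{Separable Measurements}

\begin{theorem}\label{thm:sep}
If $\tau_{\sep}\le1$, then \eqref{eq:conv} holds for every separable measurement.
If $\tau_{\sep}>1$, then positively correlated reconstruction is possible after
measuring every label in one fixed basis.
\end{theorem}

Both parameters scale linearly when $a$ and $b$ are multiplied by a common factor.
So for every noncommuting pair $\mu,\nu$ and every ratio $a/b$, there is an interval
of degrees on which the communities can be found, although no label-by-label
strategy does better than guessing.

\subsection{Order of the Transition}
Let $V_n$ be the supremum of $\E R^2$ over all measurements. For commuting labels,
letting $L\downarrow0$ in Theorem~\ref{thm:pgm} gives
$\liminf_nV_n\ge(1-1/\tau)^2$. For noncommuting labels, $L$ must diverge as
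$\tau\downarrow1$. The next theorem shows that the factor $e^{-L}$ is then the true
behavior for pure labels.

\begin{theorem}\label{thm:order}
In the pure model, fix $p$ and choose $d$ so that $\tau=1+\epsilon$. As
$\epsilon\downarrow0$, both $\liminf_nV_n$ and $\limsup_nV_n$ equal
\[
\exp\Big(-(1+o(1))\frac{\pi\omega_0}{\sqrt{8\epsilon}}\Big).
\]
\end{theorem}

\subsection{Hypothesis Testing}
A test between $\bar\rho$ and $\rho_0$ is a measurement $\{T_n,I-T_n\}$. It is
\emph{consistent} if $\tr(T_n\bar\rho)\to1$ and $\tr(T_n\rho_0)\to0$.

\begin{theorem}\label{thm:test}
If $\tau>1$, there is a consistent test. If $\tau<1$, then $\tr(T_n\rho_0)\to0$
implies $\tr(T_n\bar\rho)\to0$ for every sequence of tests. Both statements hold
for separable tests with $\tau_{\sep}$ in place of $\tau$.
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:pgm}}
The first lemma reduces the problem to one pair of vertices at a time. It does not
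require the observables for different pairs to commute.

\begin{lemma}\label{lem:pgm}
Let $u\ne v$, and let $X$ be Hermitian with $\tr(\rho_\sigma X)=\sigma_u\sigma_v$
for all $\sigma$. Then the output of the pretty good measurement satisfies
$\E[\sigma_u\sigma_v\hat\sigma_u\hat\sigma_v]\ge1/\tr(\bar\rho X^2)$.
\end{lemma}

\begin{proof}
Let $Z=\E[\sigma_u\sigma_v\rho_\sigma]$, which is supported on the range of
$\bar\rho$. By the definition of the measurement,
\[
\E[\sigma_u\sigma_v\hat\sigma_u\hat\sigma_v]
=\tr\big(Z\bar\rho^{-1/2}Z\bar\rho^{-1/2}\big).
\]
Apply the Cauchy--Schwarz inequality to $\bar\rho^{-1/4}Z\bar\rho^{-1/4}$ and
$\bar\rho^{1/4}X\bar\rho^{1/4}$. This gives
\[
1=(\tr ZX)^2\le\tr\big(Z\bar\rho^{-1/2}Z\bar\rho^{-1/2}\big)\,
\tr\big(\bar\rho^{1/2}X\bar\rho^{1/2}X\big).
\]
The last factor is at most $\tr(\bar\rho X^2)$, again by Cauchy--Schwarz.
\end{proof}

Since $\E R^2=n^{-2}\sum_{u,v}\E[\sigma_u\sigma_v\hat\sigma_u\hat\sigma_v]$, it
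suffices by symmetry to construct such an $X$, for one pair $u\neq v$, with
\begin{equation}\label{eq:goal}
\tr(\bar\rho X^2)\le e^L\Big(1-\frac1{\tau\lambda}\Big)^{-2}+o(1).
\end{equation}

\paragraph{Edge operators.}
For $\omega$ in the support of $q$, define on one pair register
\[
W_\omega=\sum_{i,j:\ \log(\rho_{ii}/\rho_{jj})=\omega}
\frac{\Delta_{ij}}{\sqrt{\rho_{ii}\rho_{jj}}}\ \ket i\bra j .
\]
Then $W_\omega^*=W_{-\omega}$, and
\begin{equation}\label{eq:W}
\tr(\rho W_\omega)=0,\qquad
\tr(\Delta W_\omega)=\kappa q_n(\omega),\qquad
\tr(\rho W_\omega W_{\omega'}^*)
=\mathbf 1_{\{\omega=\omega'\}}\,e^{\omega/2}\,\kappa q_n(\omega).
\end{equation}
The first identity holds because only $W_0$ has diagonal entries and $\tr\Delta=0$.
The second is the definition of $q_n$. In the third, the trace for $\omega=\omega'$
is the sum of $|\Delta_{ij}|^2/\rho_{jj}$ over entries of frequency $\omega$, and
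$1/\rho_{jj}=e^{\omega/2}/\sqrt{\rho_{ii}\rho_{jj}}$ for those entries.

\paragraph{A confined walk.}
Let $\phi(x)=\cos(\pi x/2L)$ for $|x|<L$ and $\phi(x)=0$ otherwise. Put
\[
\bar\phi(x)=\sum_\omega q_n(\omega)\phi(x+\omega),\qquad
\lambda_n=\sum_\omega q_n(\omega)\cos(\pi\omega/2L).
\]
Then $\lambda_n\to\lambda>0$, and we take $n$ large. For $|y|\le2L$ we have
$\phi(y)\ge\cos(\pi y/2L)$. As $q_n$ is symmetric, it follows that
\begin{equation}\label{eq:sub}
\bar\phi(x)\ge\lambda_n\phi(x)\qquad\text{for }|x|<L.
\end{equation}
Consider the Markov chain that starts at $0$ and moves from $x$ to $x+\omega$ with
probability $q_n(\omega)\phi(x+\omega)/\bar\phi(x)$. It stays in $(-L,L)$.

There is a constant $c\in(0,1]$ such that $\bar\phi(x)\ge c$ at every point the
chain can visit. If $\omega_{\max}=0$, the chain stays at $0$ and $c=1$. Otherwise,
use the step $-\omega_{\max}$ when $x\ge0$ and $+\omega_{\max}$ when $x<0$. It leads
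into a fixed compact subset of $(-L,L)$.

From position $x_0$, the probability of given increments $\omega_1,\dots,\omega_j$,
passing through $x_1,\dots,x_j\in(-L,L)$, is
\begin{equation}\label{eq:piece}
\prod_{t=1}^jq_n(\omega_t)\cdot\frac{\phi(x_j)}{\bar\phi(x_0)}
\prod_{t=1}^{j-1}\frac{\phi(x_t)}{\bar\phi(x_t)}
\ \le\ \lambda_n^{-j}\prod_{t=1}^jq_n(\omega_t)\cdot
\begin{cases}1&\text{if }x_0=0,\\ 1/c&\text{in general.}\end{cases}
\end{equation}
Here we used \eqref{eq:sub}, $\phi\le1$ and $\lambda_n\le1$.

\paragraph{Path operators.}
Let $h=\lceil\log^2n\rceil$ and $\ell=2h$. Let $\mathcal P$ be the law of
$\boldsymbol\omega=(\omega_1,\dots,\omega_\ell)$ under which
$(\omega_1,\dots,\omega_h)$ and $(\omega_\ell,\dots,\omega_{h+1})$ are the
increments of two independent copies of the chain. Let $\Gamma$ be the set of
self-avoiding paths of length $\ell$ from $u$ to $v$ in the complete graph, so that
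$|\Gamma|=(1+o(1))n^{\ell-1}$. For $\gamma=(e_1,\dots,e_\ell)\in\Gamma$ set
\[
X_\gamma=\sum_{\boldsymbol\omega}\mathcal P(\boldsymbol\omega)
\bigotimes_{t=1}^\ell\frac{W_{\omega_t}}{\kappa q_n(\omega_t)},
\qquad X=\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}X_\gamma,
\]
where the $t$-th factor acts on the register of $e_t$. The law $\mathcal P$ is
invariant under negation, so $X_\gamma$ is Hermitian. By \eqref{eq:W},
$\tr(\rho_\sigma X_\gamma)=\prod_ts_{e_t}=\sigma_u\sigma_v$, as
Lemma~\ref{lem:pgm} requires.

\paragraph{Two paths.}
Let $F$ be the set of edges common to $\gamma,\gamma'\in\Gamma$. We expand
$\tr(\rho_\sigma X_\gamma X_{\gamma'}^*)$ and evaluate it register by register. An
edge in just one of the paths contributes $s_e$, and the product of these signs is
$(\sigma_u\sigma_v)^2=1$. The signs $s_e$, $e\in F$, are independent and uniform
because $F$ is a forest. Averaging over $\sigma$ therefore replaces
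$\rho+s_e\Delta$ by $\rho$ on $F$. By \eqref{eq:W},
\begin{equation}\label{eq:two}
\tr(\bar\rho X_\gamma X_{\gamma'})
=\sum_{(\omega_e)_{e\in F}}\mathcal P_F'(\omega)\,
\bigg[\mathcal P_F(\omega)\prod_{e\in F}\frac{e^{\omega_e/2}}{q_n(\omega_e)}\bigg].
\end{equation}
Here $\mathcal P_F$ and $\mathcal P'_F$ are the laws of the frequencies on $F$ when
$\mathcal P$ is laid along $\gamma$ and along $\gamma'$, respectively.

Split $F$ into \emph{runs}, which are maximal sets of consecutive edges of $\gamma$.
If a run crosses the midpoint of $\gamma$, cut it there, and call the resulting
sets \emph{pieces}. Let $r'$ be the number of pieces that contain neither $u$ nor
$v$. In each half of $\gamma$, apply \eqref{eq:piece} to the pieces in the order in
which the chain meets them, conditioning each time on the past.

A piece containing $u$ or $v$ starts from position $0$, and its frequencies sum to
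less than $L$. On any other piece the frequencies sum to less than $2L$. Hence the
bracket in \eqref{eq:two} is at most $e^LB^{r'}\lambda_n^{-|F|}$, where $B=e^L/c$.
Finally, each common edge carries two normalizing factors $1/\kappa$, and
\eqref{eq:W} cancels only one of them. We have suppressed the resulting factor
$\kappa^{-|F|}$ in \eqref{eq:two}. With it restored, the identity and the bound read
\begin{equation}\label{eq:twobound}
\tr(\bar\rho X_\gamma X_{\gamma'})
=\kappa^{-|F|}\sum_{\omega}\mathcal P_F'(\omega)\mathcal P_F(\omega)
\prod_{e\in F}\frac{e^{\omega_e/2}}{q_n(\omega_e)}
\ \le\ e^LB^{r'}(nz_n)^{|F|},
\end{equation}
where $z_n=1/(n\kappa\lambda_n)\to1/(\tau\lambda)<1$.

\paragraph{Summing over paths.}
Fix $\gamma$. We bound $|\Gamma|^{-1}\sum_{\gamma'}B^{r'}(nz_n)^{|F|}$. The term
$\gamma'=\gamma$ has $r'=0$ and contributes $(1+o(1))nz_n^\ell=o(1)$.

If $\gamma'\ne\gamma$, then $F$ consists of a run of $i\ge0$ edges at $u$, a run of
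$j\ge0$ edges at $v$, and $r\ge0$ other runs, of lengths $k_1,\dots,k_r\ge1$. These
runs are vertex-disjoint and cover exactly $|F|+r$ of the $\ell-1$ inner vertices
of $\gamma'$. Given the lengths, there are at most $\ell^r$ ways to place the other
runs in $\gamma$, and at most $(2\ell)^r$ ways to place and orient them in
$\gamma'$. There are at most $n^{\ell-1-|F|-r}$ choices for the remaining vertices
of $\gamma'$. We always have $r'\le r+1$, and $r'=0$ if $r=0$ and $i,j\le h$. So
the terms $\gamma'\neq\gamma$ contribute at most $1+o(1)$ times
\[
\sum_{i,j\ge0}z_n^{i+j}
+B\sum_{\max(i,j)>h}z_n^{i+j}
+\frac B{(1-z_n)^2}\sum_{r\ge1}\Big(\frac{2B\ell^2}{n(1-z_n)}\Big)^r
=\frac1{(1-z_n)^2}+o(1).
\]
Together with \eqref{eq:twobound}, this proves \eqref{eq:goal} and the theorem.
\qed

\subsection{Proof of Theorem \ref{thm:alg}}
In the pure model, $G$ is independent of $\sigma$. The labels on a subgraph $H$ of
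$G$ are described by the unit vector
\begin{equation}\label{eq:Psi}
\ket{\Psi_\sigma}=\sum_{\xi\in\{0,1\}^{E(H)}}\sqrt{P(\xi)}\,
\Big(\prod_{e:\,\xi_e=1}s_e\Big)\ket\xi,
\end{equation}
where $P$ is the law of independent Bernoulli$(p)$ bits. The next lemma links the
root of a tree to one of a sparse set of targets. Its success probability does not
depend on how sparse the targets are.

\begin{lemma}\label{lem:link}
Let $\tau>1$. There is $c_0>0$ such that for every $\beta\in(0,1]$ there is a depth
$r$ with the following property. In a Galton--Watson tree of depth $r$ with root
$o$, mark each vertex at depth $r$ independently with probability $\beta$. There is
a measurement of the labels, depending on the tree and the marks, which either
reports failure or outputs a marked vertex $v$ and the correct value of
$\sigma_o\sigma_v$. Its success probability does not depend on the types, and its
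average over the tree and the marks is at least $c_0$.
\end{lemma}

\begin{proof}
Since $\tau>1$, we can fix $k$ such that
\[
m:=d^{2k}\binom{2k}k\big(p(1-p)\big)^k=\tau^{2k}\binom{2k}k4^{-k}>1 .
\]
Let $r=2kj$, with $j\geq1$ so large that $\beta m^j\ge1$. Call a marked vertex $v$
\emph{good} for $\xi$ if each of the $j$ consecutive blocks of $2k$ edges on the
path from $o$ to $v$ contains exactly $k$ ones of $\xi$. Let $N(\xi)$ be the number
of good vertices, and let $\xi^v$ be $\xi$ with all bits on that path flipped. If
$v$ is good for $\xi$, then it is good for $\xi^v$, and $P(\xi^v)=P(\xi)$. By
\eqref{eq:Psi},
\begin{equation}\label{eq:flip}
\langle\xi^v\ket{\Psi_\sigma}=\sigma_o\sigma_v\,\langle\xi\ket{\Psi_\sigma}.
\end{equation}

For each marked $v$, each unordered pair $\{\xi,\xi^v\}$ for which $v$ is good, and
each $s=\pm1$, take the effect
\[
\frac{(\ket\xi+s\ket{\xi^v})(\bra\xi+s\bra{\xi^v})}{2\max\{N(\xi),N(\xi^v)\}},
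\]
with output $(v,s)$. The sum of these effects is diagonal, and its entry at $\xi$
is $\sum_{v\text{ good}}1/\max\{N(\xi),N(\xi^v)\}\le1$. So one further effect, for
failure, completes them to a measurement. By \eqref{eq:flip}, the displayed effect
has probability $0$ if $s\ne\sigma_o\sigma_v$, and probability
$2P(\xi)/\max\{N(\xi),N(\xi^v)\}$ otherwise.

Let $\E$ average over the tree, the marks and $\xi\sim P$. By Cauchy--Schwarz, the
success probability is
\[
\E\sum_{v\text{ good}}\frac1{\max\{N(\xi),N(\xi^v)\}}
\ \ge\ \frac{(\E N)^2}{\E\sum_{v\text{ good}}\big(N(\xi)+N(\xi^v)\big)}
=\frac{(\E N)^2}{2\E N^2}.
\]
The last step uses the measure-preserving involution $(\xi,v)\mapsto(\xi^v,v)$.

Ignoring marks, the vertices at depths $2k,4k,\dots$ all of whose blocks contain
$k$ ones form a branching process with mean $m>1$ and finite variance. Its $j$-th
generation has second moment at most $Cm^{2j}$, with $C$ independent of $j$. Thus
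$\E N=\beta m^j\ge1$ and $\E N^2\le C(\E N)^2+\E N$. We may take $c_0=1/(2C+2)$.
\end{proof}

\paragraph{One step.}
A single label can be decoded without error with probability $2p$. To do so, use
the effects $\frac12\ket{f_s}\bra{f_s}$, where
$\ket{f_s}=\sqrt{p/(1-p)}\,\ket0+s\ket1$ and $s=\pm1$, together with a failure
effect.

Fix an integer $K\ge4/c_0$, let $\beta=\Prob\{\mathrm{Pois}(2pd)\ge K\}$, and take
$r$ from Lemma~\ref{lem:link}. On a Galton--Watson tree of depth $r+1$, first try to
decode every label on the last level. Mark a vertex at depth $r$ if at least $K$ of
the edges to its children were decoded. The marks are independent
Bernoulli$(\beta)$ variables, and the labels on the first $r$ levels are untouched.
Now apply Lemma~\ref{lem:link}. With probability at least $c_0$, we obtain $K$
vertices at depth $r+1$ whose types relative to the root are known exactly.

\paragraph{Exploration.}
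The algorithm keeps a set of visited vertices and a queue of active ones. When the
queue is empty, it starts a new cluster by visiting and activating an unvisited
vertex. In each step it removes a vertex $o$ from the queue and grows a
breadth-first tree of depth $r+1$ from $o$ through unvisited vertices, which become
visited. The step is abandoned as soon as the tree has more than $N_0$ vertices.
Otherwise the measurements above are applied to the tree. On success, the $K$
vertices obtained join the cluster and the queue.

Different steps use different labels. Vertices at depth $r+1$ are not expanded, so
no pair formed by an active and an unvisited vertex has been examined. All relative
types within a cluster are known exactly.

Choose $N_0$ so that a Galton--Watson tree of depth $r+1$ has more than $N_0$
vertices with probability at most $c_0/4$. Put $\eta=c_0/(8dN_0)$, and run
$T=\lfloor\eta n/(N_0+1)\rfloor$ steps. At most $\eta n$ vertices are ever visited.
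So each offspring distribution is $\mathrm{Binom}(n',d/n)$ with
$(1-\eta)n\le n'\le n$, which is within $d\eta+o(1)$ of $\mathrm{Pois}(d)$ in total
variation. Given $\sigma$ and the past, each step therefore succeeds with
probability at least
\[
c_0-c_0/4-N_0d\eta-o(1)\ge c_0/2 .
\]
Let $S_t$ be $K$ times the number of successes in the first $t$ steps, minus $t$.
Its increments are bounded and have conditional mean at least $1$. By Azuma's
inequality, a.a.s.\ $S_t>0$ for all $t\in[T/2,T]$. The queue holds at least $S_t$
vertices after step $t$, so no new cluster is started during this period. The last
cluster thus has at least $T/2-1$ vertices, and the algorithm outputs it.

Each adjacency list is scanned at most once, and $G$ a.a.s.\ has $O(n)$ edges. There
are finitely many marked trees with at most $N_0$ vertices, so the list of
measurements is finite. \qed

\subsection{Proof of Theorems \ref{thm:conv} and \ref{thm:sep}}
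Let $A\succ0$ and let $Z$ be Hermitian. There is a unique Hermitian
$\Lambda=\Lambda(A,Z)$ with $Z=(A\Lambda+\Lambda A)/2$. In a basis where $A$ is
diagonal, $\Lambda_{ij}=2Z_{ij}/(A_{ii}+A_{jj})$, and
\begin{equation}\label{eq:sld}
\tr(A\Lambda^2)=\tr(Z\Lambda)=\sum_{i,j}\frac{2|Z_{ij}|^2}{A_{ii}+A_{jj}}
\le\tr\big(ZA^{-1/2}ZA^{-1/2}\big).
\end{equation}
For $E\succeq0$ we have
$\tr(EZ)=\operatorname{Re}\tr(E^{1/2}A^{1/2}\cdot A^{1/2}\Lambda E^{1/2})$. By
Cauchy--Schwarz,
\begin{equation}\label{eq:BC}
(\tr EZ)^2\le\tr(EA)\,\tr(E\Lambda A\Lambda).
\end{equation}

\begin{lemma}\label{lem:chi}
Let $f:\{\pm1\}^n\to\mathbb R$ and $Z_f=\E[f(\sigma)\rho_\sigma]$. Let $\sigma'$ be
an independent copy of $\sigma$, with signs $s'_e$. Every measurement with nonzero
effects $E_y$ satisfies
\begin{equation}\label{eq:chi}
\sum_y\frac{(\tr E_yZ_f)^2}{\tr E_y\rho_0}
\le\E\Big[f(\sigma)f(\sigma')\prod_e(1+\kappa s_es_e')\Big].
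\end{equation}
For a separable measurement, \eqref{eq:chi} holds with $\kappa_{\sep}$ in place of
$\kappa$.
\end{lemma}

\begin{proof}
By \eqref{eq:BC} and \eqref{eq:sld} with $A=\rho_0$, the left side is at most
$\tr(Z_f\rho_0^{-1/2}Z_f\rho_0^{-1/2})$. This equals the right side, because
\[
\tr\big((\rho+s\Delta)\rho^{-1/2}(\rho+s'\Delta)\rho^{-1/2}\big)=1+\kappa ss' .
\]

Now let the measurement be separable. Splitting an effect into summands can only
increase the left side of \eqref{eq:chi}, by Cauchy--Schwarz. So we may assume that
each effect is a product. Let $\Lambda=\Lambda(\rho,\Delta)$. For an operator $E$ on
one register define
\[
\mathcal B(E)=\begin{pmatrix}\tr E\rho&\tr E\Delta\\
\tr E\Delta&\tr E\Lambda\rho\Lambda\end{pmatrix},\qquad
g(E)=\begin{pmatrix}\tr E\rho\\ \tr E\Delta\end{pmatrix}.
\]
The map $\mathcal B$ is linear, and
$\mathcal B(I)=\operatorname{diag}(1,\kappa_{\sep})$. For nonzero $E\succeq0$,
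inequality \eqref{eq:BC} says that
$\mathcal B(E)\succeq g(E)g(E)^\top/\tr(E\rho)$. Inequalities between positive
semidefinite matrices are preserved by tensor products.

Let $w=\E[f(\sigma)\bigotimes_e(1,s_e)^\top]$. For a product effect
$E_y=\bigotimes_eE_e$ we have $\tr(E_yZ_f)=w^\top\bigotimes_eg(E_e)$. Hence
\[
\frac{(\tr E_yZ_f)^2}{\tr E_y\rho_0}
\le w^\top\Big(\bigotimes_e\mathcal B(E_e)\Big)w
=w^\top\mathcal B^{\otimes}(E_y)\,w,
\]
where $\mathcal B^\otimes$ is the tensor product over all pairs of the linear map
$\mathcal B$. The right side is linear in $E_y$. Its sum over $y$ is therefore
\[
w^\top\Big(\bigotimes_e\operatorname{diag}(1,\kappa_{\sep})\Big)w
=\E\Big[f(\sigma)f(\sigma')\prod_e(1+\kappa_{\sep}s_es'_e)\Big].\qedhere
\]
\end{proof}

Take $f(\sigma)=\sigma_u\sigma_v$. Suppose that $\tau\le1$, or that
$\tau_{\sep}\le1$ and the measurement is separable. By Cauchy--Schwarz,
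Lemma~\ref{lem:chi}, \eqref{eq:kappa} and Lemma~\ref{lem:cw} in the Appendix,
\[
\E\big|\E[\sigma_u\sigma_v\mid Y]\big|=\sum_y|\tr E_yZ_f|
\le\Big(\sum_y\frac{(\tr E_yZ_f)^2}{\tr E_y\rho_0}\Big)^{1/2}=O(n^{-1/8}).
\]
This is \eqref{eq:conv}. Averaging over $u,v$ gives $\E R^2=O(n^{-1/8})$.

It remains to prove the positive part of Theorem~\ref{thm:sep}. Write
$\Lambda(M,D)=\sum_yt_y\Pi_y$, where the $\Pi_y$ are the projections onto an
orthonormal eigenbasis. Measure every label in this basis. The outcomes form a
classical labeled block model. Since $\tr(\Pi_yD)=t_y\tr(\Pi_yM)$, its parameter is
\begin{equation}\label{eq:measured}
\sum_y\frac{(\tr\Pi_yD)^2}{\tr\Pi_yM}=\tr\big(M\Lambda(M,D)^2\big)=\tau_{\sep}.
\end{equation}
If $\tau_{\sep}>1$, apply Theorem~\ref{thm:pgm} to this classical model, where the
pretty good measurement is just posterior sampling. \qed

\subsection{Proof of Theorem \ref{thm:order}}
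Let $L_*=\pi\omega_0/\sqrt{8\epsilon}$ and fix $\eta\in(0,1)$. For $L=(1\pm\eta)L_*$,
\begin{equation}\label{eq:L}
\tau\cos(\pi\omega_0/2L)=1+\epsilon\big(1-(1\pm\eta)^{-2}\big)+O(\epsilon^2).
\end{equation}
With the plus sign, Theorem~\ref{thm:pgm} gives
$\liminf_nV_n\ge c_\eta\epsilon^2e^{-(1+\eta)L_*}$ for small $\epsilon$. Since
$\eta$ is arbitrary, this is the lower bound. We now prove the upper bound.

\paragraph{Reduction to a tree.}
Condition on $G$ and use \eqref{eq:Psi} with $H=G$. Let $\partial\xi$ be the set of
vertices that meet an odd number of edges with $\xi_e=1$, and let $P_\partial$ be
its law under $P$. Grouping terms gives
\[
\ket{\Psi_\sigma}=\sum_{A}\sqrt{P_\partial(A)}\,\Big(\prod_{i\in A}\sigma_i\Big)\ket{f_A},
\]
where the vectors $f_A$ are orthonormal and do not depend on $\sigma$. Writing
$\triangle$ for symmetric difference, we get
\[
Z_G:=\E_\sigma\big[\sigma_u\sigma_v\ket{\Psi_\sigma}\bra{\Psi_\sigma}\big]
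=\sum_A\sqrt{P_\partial(A)P_\partial(A\triangle\{u,v\})}\ \ket{f_A}\bra{f_{A\triangle\{u,v\}}} .
\]
So every estimator satisfies
\[
\E[\sigma_u\sigma_v\hat\sigma_u\hat\sigma_v]\le\E\|Z_G\|_1
\le\E\sum_A\sqrt{P_\partial(A)P_\partial(A\triangle\{u,v\})}.
\]
The sum is the Bhattacharyya coefficient of the laws of $\partial\xi$ and
$\partial\xi\triangle\{u,v\}$. By Cauchy--Schwarz, it can only increase if both sets
are restricted to the vertices at distance less than $t$ from $u$ or $v$. For fixed
$t$, the neighborhoods of radius $t$ around $u$ and $v$ are a.a.s.\ disjoint, in
which case the coefficient factorizes. They converge in law to independent
Galton--Watson trees. Therefore
\begin{equation}\label{eq:tree}
\limsup_nV_n\le\big(\E\sqrt{r_t}\big)^2\qquad\text{for every }t,
\end{equation}
where $r_t$ is defined as follows. On a Galton--Watson tree of depth $t\ge1$ with
root $o$, draw $\xi\sim P$. Let $A$ be the part of $\partial\xi$ at depths less than
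$t$, and let $P_t$ be its law given the tree. Then
$r_t=P_t(A\triangle\{o\})/P_t(A)$. We set $r_0=1$. Note that $\E r_t\le1$.

\paragraph{A recursion.}
Consider the tree of depth $t+1$, and let $\xi_i$ be the bit on the edge from $o$ to
its $i$-th child. Given $A\setminus\{o\}$, these bits are independent. The
conditional odds of the false value of $\xi_i$ against the true value are
\[
O_i=\frac{P(1-\xi_i)}{P(\xi_i)}\,r_t^{(i)} .
\]
Here $r_t^{(i)}$ is computed from the bits inside the $i$-th subtree. It is a copy
of $r_t$ and is independent of $\xi_i$. Changing the parity at $o$ means changing an
odd number of the $\xi_i$, so
\[
r_{t+1}=\frac{\sum_{|S|\text{ odd}}\prod_{i\in S}O_i}{\sum_{|S|\text{ even}}\prod_{i\in S}O_i}
\le\sum_iO_i .
\]
Define
\[
g_t(x)=e^{-x/2}\,\E\min\{1,e^xr_t\},\qquad x\in\mathbb R .
\]
Then $g_t(x)\le e^{-|x|/2}$, and direct integration gives
$\int g_t=4\E\sqrt{r_t}$.

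The function $r\mapsto\min\{1,e^xr\}$ is increasing and subadditive. The ratio
$P(1-\xi_i)/P(\xi_i)$ equals $e^{-\omega_0}$ with probability $1-p$ and
$e^{\omega_0}$ with probability $p$. Since
$d(1-p)e^{-\omega_0/2}=dpe^{\omega_0/2}=\tau/2$, we obtain
\[
g_{t+1}(x)\le\frac\tau2\big(g_t(x-\omega_0)+g_t(x+\omega_0)\big).
\]
Hence $g=\limsup_tg_t$ satisfies
\begin{equation}\label{eq:g}
g(x)\le\min\Big\{e^{-|x|/2},\ \frac\tau2\big(g(x-\omega_0)+g(x+\omega_0)\big)\Big\}.
\end{equation}

\paragraph{A maximum principle.}
Let $L=(1-\eta)L_*$ and $\alpha=\pi/2L$. For small $\epsilon$ we have $L>2\omega_0$
and, by \eqref{eq:L}, $\tau\cos(\alpha\omega_0)<1$. Put
\[
K=\sup_{|x|\le L-\omega_0}\frac{g(x)}{\cos(\alpha x)} .
\]
The denominator is at least $\sin(\alpha\omega_0)>0$, so $K$ is finite. For
$|x|\le L-2\omega_0$, the second bound in \eqref{eq:g} shows that the ratio is at
most $\tau\cos(\alpha\omega_0)K$. For the remaining $x$, the first bound shows that
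it is at most $e^{\omega_0-L/2}/\sin(\alpha\omega_0)$. As
$\tau\cos(\alpha\omega_0)<1$, it follows that
\[
K\le\frac{e^{\omega_0-L/2}}{\sin(\alpha\omega_0)}=O(Le^{-L/2}).
\]
By the reverse Fatou lemma,
\[
4\limsup_t\E\sqrt{r_t}\le\int g\le2LK+4e^{(\omega_0-L)/2}=O(L^2e^{-L/2}).
\]
Now \eqref{eq:tree} gives $\limsup_nV_n=O(L_*^4e^{-(1-\eta)L_*})$. Since $\eta$ is
arbitrary, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:test}}
Suppose $\tau<1$. Lemma~\ref{lem:chi} with $f=1$ and Lemma~\ref{lem:cw} give
$(\tr T_n\bar\rho)^2\le C\tr(T_n\rho_0)$. The same holds for separable tests if
$\tau_{\sep}<1$. This proves the negative statements.

Suppose $\tau>1$. As in \cite{MNS15,LMX} we use short cycles, but the labels on a
cycle are measured jointly. Fix $k\ge3$ and let
$\Lambda_k=\Lambda(M^{\otimes k},D^{\otimes k})$. By uniqueness, $\Lambda_k$ is
invariant under permutations of the $k$ factors. Let $\omega_1,\dots,\omega_k$ be
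independent with law $q$. By \eqref{eq:sld},
\[
J_k:=\tr(M^{\otimes k}\Lambda_k^2)=\tr(D^{\otimes k}\Lambda_k)
=\tau^k\,\E\frac1{\cosh((\omega_1+\dots+\omega_k)/2)}
\ge\tau^ke^{-\omega_{\max}\sqrt k/2}.
\]
The last step uses $\cosh x\le e^{|x|}$, Jensen's inequality and
$\E|\omega_1+\dots+\omega_k|\le\omega_{\max}\sqrt k$. Thus $J_k/k\to\infty$.

For a $k$-cycle $C$ of the complete graph, let $Y_C$ act as $\Lambda_k$ on the labels
of $C$ if all its pairs are edges, and as zero otherwise. Let $Y=\sum_CY_C$. There
are $(1+o(1))n^k/2k$ cycles. The marginal state on $C$ is $\rho^{\otimes k}$ under
$\rho_0$, and $\rho^{\otimes k}+\Delta^{\otimes k}$ under $\bar\rho$. Hence
\[
\tr(\bar\rho Y)-\tr(\rho_0Y)=\frac{J_k}{2k}+o(1).
\]
We next bound the variance of $Y$ in either state. Vertex-disjoint cycles are
uncorrelated. The union of two distinct cycles that share a vertex has more edges
than vertices, so such pairs contribute $O(1/n)$ in total. Since
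$-M\preceq D\preceq M$, the matrix $M^{-1/2}DM^{-1/2}$ has norm at most one, and so
$D^{\otimes k}\preceq M^{\otimes k}$. The diagonal terms therefore contribute at most
$J_k/k+o(1)$.

Measure $Y$ in its eigenbasis and compare the outcome with the midpoint of the two
means. By Chebyshev's inequality, each error probability is at most
$16k/J_k+o(1)$. Letting $k\to\infty$ slowly enough gives a consistent test.

If $\tau_{\sep}>1$, first measure every label as in \eqref{eq:measured}, and apply
this test to the resulting classical model. That test is separable. \qed

\section{Conclusion}\label{sec:concl}
The reconstruction threshold with quantum labels is $\tau=1$, and it becomes
$\tau_{\sep}=1$ if the labels are read separately. The two formulas differ only in
that one uses the geometric mean of $m_i$ and $m_j$ and the other uses the
arithmetic mean. Three statements that we proved for the pure model remain open for
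general noncommuting labels: that $\tau=1$ can be reached in polynomial time, that
it can be reached with probability tending to one, and that the transition is of
infinite order.

\appendix
\section{A Curie--Weiss Estimate}

\begin{lemma}\label{lem:cw}
Let $0\le t\le1$ and $0\le k_n\le t/n+O(n^{-2})$. Let $\zeta$ be uniform on
$\{\pm1\}^n$ and put $H=\prod_{i<j}(1+k_n\zeta_i\zeta_j)$. Then
$\E[\zeta_u\zeta_vH]\le Cn^{-1/4}$ for $u\ne v$. If $t<1$, then also $\E H\le C$.
\end{lemma}

The lemma is applied with $\zeta_i=\sigma_i\sigma'_i$.

\begin{proof}
Let $S=\frac1n\sum_i\zeta_i$. For large $n$, the inequality $1+x\le e^x$ gives
\[
0\le H\le e^{k_nn^2S^2/2}\le Ce^{tnS^2/2}.
\]
The rate function $I(x)=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x)$ is at least
$x^2/2+x^4/12$. Use Stirling's formula for $|x|\le1/2$, and
$\Prob\{S=x\}\le e^{-nI(x)}$ for $|x|>1/2$. In both ranges,
\[
\Prob\{S=x\}\le Cn^{-1/2}\exp\big(-nx^2/2-nx^4/24\big).
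\]
The possible values $x$ are spaced $2/n$ apart. If $t<1$, it follows that
\[
\E H\le Cn^{-1/2}\sum_xe^{-(1-t)nx^2/2}=O(1).
\]
For $t\le1$, symmetry in the vertices gives
\[
\E[\zeta_u\zeta_vH]=\E\Big[\frac{nS^2-1}{n-1}H\Big]\le\E[S^2H]
\le Cn^{-1/2}\sum_xx^2e^{-nx^4/24}=O(n^{-1/4}).\qedhere
\]
\end{proof}

\end{document}
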